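\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sm}{\operatorname{sm}}
\newcommand{\clog}{\operatorname{clog}}
\newcommand{\err}{\operatorname{err}}

\title{Oscillations of Invariant Risk Minimization Games\\ Identify the Causal Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best response training in the ensemble game of Ahuja et al.\ oscillates when the data contain spurious features. We show how to recover the causal predictor from this oscillation. We assume that latent causal and spurious features are independent given the label. We make no parametric assumption on the features, on their shifts, or on the nonlinear map that mixes them. The oscillation is then a function of the spurious features alone. We fit a classifier to it and play the game again with that classifier as an offset. For every family of spurious mechanisms we prove a dichotomy. Either the causal predictor is always the unique equilibrium predictor of the second game, or no learner can guarantee to recover it, even with infinite data and knowledge of the mechanisms. In the latter case the method remains minimax optimal up to a constant, provided the spurious log-odds are bounded. Two generic environments suffice when the spurious features take finitely many values. With $K$ classes and $d$ continuous spurious dimensions, $m$ generic environments suffice if $(m-1)(K-1)>d$, and no method has a guarantee if $(m-1)(K-1)<d$. The method makes $m+1$ calls to a supervised learner and is stable under that learner's errors.
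\end{abstract}

\section{Introduction}

A network trained on digits whose color usually agrees with the label learns to read the color. When the colors are reversed at test time, it does worse than guessing. Invariant risk minimization (IRM) \cite{irm} seeks to prevent such failures by using several training environments. It looks for a representation on which one classifier is optimal in all of them.

Ahuja, Shanmugam, Varshney and Dhurandhar \cite{games} recast this requirement as a game. Every environment owns one member of an ensemble and adjusts it to lower its own risk. They proved that the equilibria are the invariant predictors, even for nonlinear classifiers. However, the guarantee that an invariant predictor generalizes was inherited from \cite{irm} and is linear. Moreover, their training did not reach an equilibrium. The ensemble oscillated, its members became correlated with color in opposite directions, and training was stopped at an accuracy threshold read from a plot.

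This leaves a question: can the game learn the causal predictor in a nonlinear problem, and from how many environments? In this work, we answer it for the model behind their colored benchmarks, in which causal and spurious features are independent given the label. We use the oscillation itself as a representation. The causal part of the ensemble is the same after every turn, so the part that moves is purely spurious. A classifier trained on the moving part measures the spurious evidence, which we then subtract.

Our main result is that, in the worst case, this procedure misses nothing that another method could find. For each family of spurious mechanisms, it succeeds for all causal features and mixing maps if and only if some learner does. When exact recovery is impossible, one conditional mutual information governs both its error and the minimax error. We also determine how many generic environments are needed, up to one boundary case. This number does not depend on the dimension of the input or of the causal features.

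\section{Related Work}

\subsection{Guarantees for Invariant Prediction}

Linear regression games \cite{lrg} give convergence guarantees for the ensemble game when the varying features are uncorrelated. In their confounded model with two environments, they recover the causal predictor when every spurious coefficient changes sign. Rosenfeld et al.\ \cite{risks} study a Gaussian model with $d$ spurious dimensions. They show that IRM needs $d+1$ environments under linear mixing, and that its penalized objective can fail under nonlinear mixing. Other failures appear in \cite{kamath}. Fewer environments suffice in the Gaussian model if one exploits linear mixing and matches covariances \cite{ifm,isr}.

Nonlinear guarantees are known when the causes are among the observed coordinates \cite{fair,montagna}, although selecting an invariant set of coordinates is NP-hard \cite{hard}. Under nonlinear mixing, \cite{icarl,kong,sig} identify latent features by fitting a generative model. They assume exponential families or conditionally independent latent coordinates. We make neither assumption, and we fit only classifiers. To our knowledge, no necessary and sufficient condition for recovery, and no matching minimax bound, has been published for the nonparametric model studied here.

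\subsection{Removing Spurious Features}

Training with a bias-only classifier as an offset is due to Clark et al.\ \cite{clark} and He et al.\ \cite{he}. Our second game uses their device. These methods, like the reweighting methods of \cite{nurd,makar}, must be told what the spurious features are. The additive decomposition of log-odds under conditional independence is used in \cite{clark,actir,sfb}. Jiang and Veitch \cite{actir} learn a shared and an environment-specific component with a regularizer. Eastwood et al.\ \cite{sfb} start from a stable predictor and adapt the unstable part. Bao et al.\ \cite{tofu} infer unstable features by contrasting environments, which is the idea closest to our first step. Contrasts between environments also underlie identifiability results in nonlinear independent component analysis \cite{tcl}. We show that the game supplies the bias-only representation without annotations, and that using it is optimal among all learners.

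\section{Preliminaries}

\subsection{The Ensemble Game}

There are $m\ge2$ training environments, with laws $P^1,\dots,P^m$ of an input $X$ and a label $Y\in\{1,\dots,K\}$, where $K\geq 2$. All spaces are standard Borel. Equalities between functions hold almost surely, and $|\cdot|$ is the Euclidean norm.

A \emph{score} is a vector in $\R^K$ whose entries sum to zero. We write $\sm$ for the softmax. For a positive vector $p$, let $\clog p$ be the vector $\log p$ minus its mean. Thus $\clog$ turns entrywise products into sums and ignores normalizing constants. Let $\mathcal H_w$ be the space of all measurable score functions, and let
\[
R^e(f)=\E^e\big[-\log \sm(f(X))_Y\big].
\]
When the conditional label probabilities are positive, $R^e$ has the unique minimizer $f^e=\clog P^e(\cdot\mid X)$.

We use the game of \cite{games} with the identity representation. Environment $e$ chooses $w^e\in\mathcal H_w$ and receives utility $-R^e(w^{av})$, where $w^{av}=\frac1m\sum_{k}w^k$. A \emph{best response} maximizes this utility with the other members fixed. A pure \emph{Nash equilibrium} (NE) is a choice of members in which each is a best response.

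\subsection{Causal and Spurious Features}

\begin{assumption}\label{ass}
There are causal features $C$ and spurious features $S$, given by measurable functions of $X$ that do not depend on $e$, with the following properties.
\begin{itemize}
\item \textbf{Invariance:} $P^e(Y=y\mid C)=p(y\mid C)>0$ does not depend on $e$.
\item \textbf{Spurious mechanism:} given $(C,Y)$, the features $S$ have a density $q^e(s\mid Y)>0$ with respect to a fixed $\sigma$-finite measure. This density does not depend on $C$.
\item \textbf{No other signal:} $Y$ is independent of $X$ given $(C,S)$.
\item \textbf{Overlap:} the laws of $X$ in the $m$ environments have the same null sets.
\end{itemize}
\end{assumption}

We call the laws together with the two feature maps a \emph{model}. The learner does not know the feature maps. The law of $C$ may change between environments. The input may be any injective measurable mixture of $C$, $S$ and further noise.

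The target is the \emph{causal predictor} $f^*=\clog p(\cdot\mid C)$. Its risk is unaffected by any change in the spurious mechanism, and it is Bayes optimal when $S$ is independent of $(C,Y)$. It therefore minimizes the worst-case risk over such changes.

Let $\pi$ be the law of $Y$ in environment $1$, which serves as an arbitrary reference. We call $Q=(\pi,q^1,\dots,q^m)$ the \emph{spurious profile}. Let $\mathcal M(Q)$ be the class of all models with profile $Q$, with any input space, causal features and mixing. Define
\[
h^e(s)=\clog q^e(s\mid\cdot),\qquad
T(s)=\big(h^e(s)-h^1(s)\big)_{e=2}^m,\qquad
r=(m-1)(K-1).
\]
The score $h^e$ is the spurious evidence in environment $e$. The vector $T$ records how this evidence varies, and we regard it as an element of $\R^r$. Finally, put
\[
\alpha(S)=P^1(\cdot\mid S),\qquad \bar\alpha(T)=P^1(\cdot\mid T(S)),\qquad
I(Q)=\E^1\KL\big(\alpha(S)\,\|\,\bar\alpha(T)\big).
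\]
Thus $I(Q)$ is the conditional mutual information $I(Y;S\mid T)$ in environment $1$.

\section{Learning from the Oscillations of the Ensemble Game}

All proofs are given in the Appendix.

\subsection{What Oscillates}

Let the environments best respond in the order $1,\dots,m$, repeatedly, from any starting point.

\begin{theorem}\label{thm:osc}
Under Assumption \ref{ass}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item After each turn of environment $e$, the ensemble is $f^e=f^*+h^e(S)$.
\item Apart from the very first turn of the game, each turn of environment $e$ adds $m(h^e-h^{e-1})(S)$ to $w^e$, where $h^0=h^m$.
\item A pure NE exists if and only if $T(S)=0$.
\end{enumerate}
\end{theorem}

Whenever the spurious evidence varies, the ensemble cycles forever and its members drift apart. The appendix of \cite{games} argues that the identity representation already yields the causal predictor. That argument needs the label noise to be unpredictable from the non-causal features, which fails when $S$ is informative.

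The cycle does give us an observable function of the input, which we call the \emph{oscillation}:
\begin{equation}\label{eq:D}
D(X)=\big(f^e(X)-f^1(X)\big)_{e=2}^m=T(S).
\end{equation}

\subsection{Equivalence Between Identifiability and Equilibrium}

Each environment now trains an unrestricted classifier on the representation $D$ and removes its label prior. This gives the \emph{offset}
\[
o^e=\clog P^e(\cdot\mid D)-\clog P^e(Y=\cdot).
\]
The \emph{offset game} has the same players and actions as before. The offsets are held fixed, and environment $e$ has utility $-R^e(w^{av}+o^e)$. A best response of environment $e$ brings the ensemble to
\[
g^e=f^e-o^e .
\]
This game is determined by $P^1,\dots,P^m$. It uses no knowledge of $Q$, $C$ or $S$.

\emph{When is its equilibrium causal, and could another method succeed more often?}

\begin{theorem}\label{thm:main}
For every spurious profile $Q$, the following are equivalent.
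\begin{enumerate}[label=(\alph*)]
\item The causal predictor is identifiable: any two models in $\mathcal M(Q)$ with the same $P^1,\dots,P^m$ have the same $f^*$.
\item $h^1(S)$ is a measurable function of $T(S)$; equivalently, $I(Q)=0$.
\item For every model in $\mathcal M(Q)$, the offset game has a pure NE, every pure NE has ensemble $f^*$, and best response dynamics reach an NE in one turn.
\end{enumerate}
\end{theorem}

The equivalence has a quantitative form. Measure the error of a score function $g$ by
\[
\err(g)=\E^1\,\KL\big(p(\cdot\mid C)\,\|\,\sm(g(X))\big).
\]
A \emph{learner} is any rule $\mathcal A$, possibly randomized, that receives $Q$ and the exact laws $P^1,\dots,P^m$ and returns a score function.

\begin{theorem}\label{thm:minimax}
For every $\lambda>0$ there is $c_\lambda>0$ with the following property. For every $m$ and every profile $Q$ such that all entries of $\alpha(S)$ are at least $\lambda$,
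\[
c_\lambda\, I(Q)\;\le\;\inf_{\mathcal A}\,\sup_{\mathcal M(Q)}\E\,\err(\mathcal A)\;\le\;\sup_{\mathcal M(Q)}\err(g^1)\;\le\;\frac{I(Q)}{\lambda}.
\]
\end{theorem}

\textbf{Significance of Theorems \ref{thm:main} and \ref{thm:minimax}.}
\begin{itemize}
\item There is a unique largest class of spurious profiles on which recovery can be guaranteed, and one game succeeds on all of it.
\item The optimality holds for each profile separately, against learners that are told the profile. The worst case is taken only over the causal features and the mixing.
\item Spurious correlations need not change sign or average to zero. They may be stronger than the causal signal in every training environment.
\item No search over representations is needed. Every step minimizes a risk that is convex in the function being fitted.
\end{itemize}

\textbf{Idea of the lower bound.} Arrange the log-likelihoods of a value $s$ in a table indexed by environment and label. Two values have the same $T$ exactly when their tables differ by a label term plus an environment term. Causal features can absorb both terms: the first through evidence about the label, and the second through covariate shift. We can therefore exchange the two values of $S$ and compensate in $C$. This preserves every training distribution, but it changes $f^*$ whenever the two values have different $h^1$.

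\subsection{How Many Environments Are Needed}

We use the following notion of genericity for continuous features. Start from any smooth positive densities $q_0^e(\cdot\mid y)$ on an open subset of $\R^d$ whose exponential moments are all finite. Tilt them to
\[
q^e(s\mid y)\;\propto\; q_0^e(s\mid y)\,e^{\langle\theta_{ey},s\rangle},\qquad \theta=(\theta_{ey})\in(\R^d)^{mK}.
\]
A property that holds for almost every $\theta$ holds almost surely after an arbitrarily small random tilt with a density. For Gaussians, a tilt moves the mean.

\begin{theorem}\label{thm:count}
Fix any positive label law $\pi$.
\begin{enumerate}[label=(\alph*)]
\item If $S$ takes finitely many values and $m\ge2$, then the conditions of Theorem \ref{thm:main} hold for Lebesgue almost every $(q^1,\dots,q^m)$.
\item If $(m-1)(K-1)>d$, then they hold for almost every $\theta$.
\item If $(m-1)(K-1)<d$, then they fail for almost every $\theta$. The two indistinguishable models can be chosen with causal features that are Gaussian given the label, and with mixing maps that are smooth diffeomorphisms equal to the identity outside a compact set.
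\end{enumerate}
\end{theorem}

\textbf{Significance of Theorem \ref{thm:count}.} Classes and environments can be traded for each other. With ten classes, two generic environments remove eight continuous spurious dimensions, however these are mixed into the input. Part (c) shows that assuming a smooth invertible mixing does not lower the requirement. In the boundary case $(m-1)(K-1)=d$, one must check condition (b) of Theorem \ref{thm:main} directly.

\subsection{An Algorithm with Approximate Best Responses}

Estimated best responses create a difficulty. An arbitrarily small error in $D$ can encode the causal features. An unrestricted classifier would find them, and we would subtract the signal that we want to keep. Algorithm \ref{alg} prevents this by adding noise to the oscillation.

\begin{algorithm}[h]
\caption{Offset Best Response Training}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data from $m$ environments, noise level $\sigma>0$, floor $\lambda>0$
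\STATE Play one round of the game. Let $\hat f^e$ be the ensemble after the turn of environment $e$.
\STATE Set $\hat D=(\hat f^e-\hat f^1)_{e=2}^m$, and let $N\sim\mathcal N(0,\mathrm{Id}_r)$ be independent noise.
\STATE On fresh data from environment $1$, fit class probabilities $\hat\alpha$ for $Y$ given $\hat D(X)+\sigma N$.
\STATE Estimate the label law by $\hat\pi$.
\STATE {\bfseries Output:} $\hat g(x)=\hat f^1(x)-\E_N\clog\max\{\hat\alpha(\hat D(x)+\sigma N),\lambda\}+\clog\hat\pi$, with entrywise maximum
\end{algorithmic}
\end{algorithm}

Each turn is an ordinary classification problem in one environment, so the algorithm makes $m+1$ calls to a supervised learner. Write $\|\cdot\|$ for the norm of $L^2(P^1)$, and let $I_\sigma=I(Y;S\mid T+\sigma N)$ in environment $1$.

\begin{theorem}\label{thm:approx}
Let Assumption \ref{ass} hold, with all entries of $\alpha(S)$ at least $\lambda$. Suppose that $\|\hat f^e-f^e\|\le\varepsilon$ for all $e$ and that $|\clog\hat\pi-\clog\pi|\le\varepsilon$. Suppose also that the cross-entropy of $\hat\alpha$ is within $\varepsilon^2$ of the minimum for its own classification problem. Then
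\[
\|\hat g-f^*\|\le 2\varepsilon+\frac{2}{\sqrt\lambda}\Big(\sqrt{I_\sigma}+\varepsilon+\frac{6\sqrt m\,\varepsilon}{\sigma}\Big),
\qquad\text{and}\qquad \lim_{\sigma\to0}I_\sigma=I(Q).
\]
Suppose further that $\varepsilon\le1/2$ and that $S$ takes $n_S$ values whose images under $T$ are pairwise at least $\Delta$ apart. Then the choice $\sigma^2=\Delta^2/(8\log(n_S/\varepsilon^2))$ gives
\[
\|\hat g-f^*\|\le C_\lambda\,\varepsilon\Big(1+\frac{\sqrt{m\log(n_S/\varepsilon)}}{\Delta}\Big),
\]
where $C_\lambda$ depends only on $\lambda$.
\end{theorem}

\textbf{Significance of Theorem \ref{thm:approx}.} Under the bound on $\alpha$, the algorithm is consistent for every identifiable profile when $\sigma\to0$ and $\varepsilon/\sigma\to0$. For finitely many separated spurious values, it learns the causal predictor at the supervised rate, up to a logarithm. The errors are measured under $P^1$. If the density ratio $dP^1_X/dP^e_X$ is at most $W$, passing from an error under $P^e$ costs a factor $\sqrt W$.

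The dependence on $\Delta$ is necessary. Note that $\err(g)\le\|g-f^*\|^2/4$.

\begin{proposition}\label{prop}
Let $0<\delta\le1/8$, and let $L\geq 1$ and $n\ge L/\delta^2$ be integers. There is a family of models with a common profile, $m=K=n_S=2$, $\lambda=1/4$ and $\Delta=\Theta(\delta)$, with the following properties. From $n$ samples per environment, the hypotheses of Theorem \ref{thm:approx} can be met with $\E\varepsilon^2=O(L/n)$. Every estimator based on these samples has $\E\err=\Omega(L/(n\delta^2))$ on some model in the family.
\end{proposition}

\section{Benchmarks}

We work out two standard benchmarks at the population level. We report no numerical experiments.

\textbf{Colored MNIST.} Here $C$ is the uncolored image and $S=\pm1$ is the color. The color agrees with the label with probability $0.8$ and $0.9$ in training, and $0.1$ at test time. In log-odds, $f^*=\pm\log3$ according to the digit, and
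\[
f^1=f^*+S\log4,\qquad f^2=f^*+S\log9 .
\]
Both states of the cycle classify by color and have test accuracy $10\%$. Each round after the first adds $2S\log(9/4)$ to the second member and subtracts it from the first. This agrees with the opposite color correlations observed in \cite{games}. The oscillation $D=S\log(9/4)$ reveals the color, so the offsets are $S\log4$ and $S\log9$. The equilibrium of the offset game is $f^*$, with accuracy $75\%$ in every environment. No stopping threshold is involved.

\textbf{The Gaussian model of \cite{risks}.} Here $Y=\pm1$ and $S\mid Y\sim\mathcal N(Y\mu_e,\sigma_e^2\mathrm{Id}_d)$. The spurious log-odds are $2\langle\nu_e,s\rangle$ with $\nu_e=\mu_e/\sigma_e^2$. A linear functional is almost everywhere a function of a linear map exactly when it vanishes on the kernel of that map. Condition (b) of Theorem \ref{thm:main} therefore says that $0$ lies in the affine hull of $\nu_1,\dots,\nu_m$. For generic means this holds if and only if $m\ge d+1$. Thus the number of environments that IRM needs under linear mixing is enough for the offset game under every injective measurable mixing.

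\section{Conclusion}

The oscillation of the ensemble game isolates the spurious evidence that varies across environments. Using it to build an offset recovers the causal predictor for exactly those spurious profiles on which recovery can be guaranteed. With bounded spurious log-odds, it is also optimal up to a constant on the other profiles. Our results require conditional independence and overlap in the training environments. They cover exact and approximate best responses, but not the variant of \cite{games} in which a turn is a single gradient step. Extending them to spurious features that depend directly on the causal features remains open.

\section{Appendix}

\subsection{Elementary Inequalities}

The Hessian of $v\mapsto\log\sum_ye^{v_y}$ has norm at most $1/2$. Hence
\begin{equation}\label{eq:sm}
|\sm v-\sm v'|\le\tfrac12|v-v'|,\qquad \KL(\sm v\,\|\,\sm v')\le\tfrac14|v-v'|^2 .
\end{equation}
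If all entries of $p$ and $p'$ are at least $\lambda$, the mean value theorem gives
\begin{equation}\label{eq:log}
|\clog p-\clog p'|\le\frac{|p-p'|}{\lambda},\qquad
|\clog p-\clog p'|\le\frac{2}{\sqrt\lambda}\big|\sqrt p-\sqrt{p'}\big| .
\end{equation}
The Hellinger metric, defined by $H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, satisfies $H^2\le\KL$. By Pinsker's inequality, any probability vectors $p,p',\hat p$ satisfy
\begin{equation}\label{eq:two}
\KL(p\,\|\,\hat p)+\KL(p'\,\|\,\hat p)\ge\tfrac14|p-p'|^2 .
\end{equation}

\subsection{Theorems and Proofs}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
As in Theorem 1 of \cite{games}, environment $e$ can bring the ensemble to any $f\in\mathcal H_w$ by playing $mf-\sum_{k\ne e}w^k$. Its best response therefore sets $w^{av}=f^e$. By Assumption \ref{ass} and Bayes' rule,
\[
P^e(y\mid X)=P^e(y\mid C,S)\propto p(y\mid C)\,q^e(S\mid y).
\]
Applying $\clog$ gives (a). By overlap, the identity holds almost surely in every environment, so \eqref{eq:D} holds as well. A turn that moves the ensemble from $f^{e-1}$ to $f^e$ changes $w^e$ by $m(f^e-f^{e-1})$, which gives (b). The members form an NE exactly when $w^{av}=f^e$ for all $e$. This is possible exactly when $T(S)=0$.
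\end{proof}

The lower bounds in Theorems \ref{thm:main} and \ref{thm:minimax} rest on one construction. Measure-preserving maps are a classical source of non-identifiability \cite{pajunen}. Ours is built like a Metropolis move with a slice variable \cite{tierney,neal}.

Let $\mu$ be the law of $S$ in environment $1$. The densities $q^e$ are positive, so we may take $\mu$ as their reference measure without changing $h^e$. Put $\ell_{ey}(s)=\log q^e(s\mid y)$. Then $\alpha_y(s)=\pi_ye^{\ell_{1y}(s)}$.

Let $J$ be the law of a pair $(S,S')$ in which both entries have law $\mu$ and are independent draws from the same fiber of $T$. That is, draw $t$ from the law of $T(S)$ and then draw twice from $\mu(\cdot\mid T=t)$. The measure $J$ is symmetric and is carried by the pairs with $T(s)=T(s')$. We restrict to these pairs. For each of them, the definition of $T$ gives unique vectors $a=a(s,s')$ and $b=b(s,s')$ such that
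\begin{equation}\label{eq:ab}
\ell_{ey}(s)-\ell_{ey}(s')=a_y+b_e\quad\text{for all }e,y,\qquad b_1=0 .
\end{equation}
We have $a=\log\alpha(s)-\log\alpha(s')$, and we regard $b$ as an element of $\R^{m-1}$. Both vectors change sign when $s$ and $s'$ are exchanged.

Let $\varphi$ be the density of $\mathcal N(0,\mathrm{Id}_K)$ and $\varphi_\tau$ that of $\mathcal N(0,\tau^2\mathrm{Id}_{m-1})$. Write $p_A=\sm(A+\log\pi)$ and define
\begin{align*}
G(a)&=\int e^{-1/2-|A|_\infty}\min\{\varphi(A),\varphi(A+a)\}\,|p_A-p_{A+a}|^2\,dA,\\
O_\tau(b)&=\int\min\{\varphi_\tau(B),\varphi_\tau(B+b)\}\,dB .
\end{align*}
For each $b$, the overlap $O_\tau(b)$ is positive and increases to $1$ as $\tau\to\infty$.

\begin{lemma}\label{lem}
For every $Q$ and $\tau>0$, there are two models in $\mathcal M(Q)$ with the same $P^1,\dots,P^m$ whose causal class probabilities $p(X)$ and $p'(X)$ satisfy
\[
\E^1|p(X)-p'(X)|^2\ge\int G(a)\,O_\tau(b)\,dJ .
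\]
\end{lemma}

\begin{proof}
\emph{The first model.} Write $\mathbf 1_j$ for the unit vector with index $j$. In environment $e$, draw $Y\sim\pi$. Given $Y=y$, draw the following independently:
\begin{itemize}
\item $A\sim\mathcal N(\mathbf 1_y,\mathrm{Id}_K)$;
\item $B=(B_2,\dots,B_m)$, Gaussian with covariance $\tau^2\mathrm{Id}_{m-1}$, with mean $0$ if $e=1$ and $\tau^2\mathbf 1_e$ otherwise;
\item $S\sim q^e(\cdot\mid y)$.
\end{itemize}
Then draw $S'$ from $J(\cdot\mid S)$, and draw $V$ uniformly from $(0,\omega(A,B))$, where $\omega(A,B)=\varphi(A)\varphi_\tau(B)$. Set $X=(A,B,S,S',V)$ and $C=(A,B)$. In every environment $P^e(\cdot\mid C)=p_A$, and $(S',V)$ is independent of $Y$ given $(C,S)$.

Put $B_1=0$. Given $Y=y$ in environment $e$, the input has density
\begin{equation}\label{eq:dens}
\kappa_e\exp\big(A_y+B_e+\ell_{ey}(s)\big)\,\mathbb I\{0<v<\omega(A,B)\}
\end{equation}
with respect to $dA\,dB\,J(ds,ds')\,dv$. Here $\kappa_1=e^{-1/2}$ and $\kappa_e=e^{-(1+\tau^2)/2}$ for $e\ge2$. These densities are positive on the same set, so overlap holds. The model belongs to $\mathcal M(Q)$.

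\emph{The exchange.} Consider the map
\[
(A,B,s,s',v)\longmapsto(A+a,\;B+b,\;s',\;s,\;v).
\]
It is an involution, since $a$ and $b$ are antisymmetric. It preserves the reference measure, since Lebesgue measure is translation invariant and $J$ is symmetric. By \eqref{eq:ab}, it preserves the exponent in \eqref{eq:dens} for every $(e,y)$. It also maps the set
\[
\Omega=\big\{0<v<\min\{\omega(A,B),\,\omega(A+a,B+b)\}\big\}
\]
onto itself. Let $\Psi$ equal this map on $\Omega$ and the identity elsewhere. Then $\Psi$ is a measurable bijection, and $(\Psi(X),Y)$ has the same law as $(X,Y)$ in every environment.

\emph{The second model.} Keep the laws $P^e$, but read the causal and spurious features from $\Psi(X)$ in place of $X$. Because $\Psi$ is a bijection that preserves these laws, this is again a model in $\mathcal M(Q)$. On $\Omega$ the two models have causal class probabilities $p_A$ and $p_{A+a}$.

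On $\Omega$, the density of $X$ in environment $1$ is
\[
e^{-1/2}\sum_y\alpha_y(s)e^{A_y}\ge e^{-1/2-|A|_\infty}.
\]
Integrate $|p_A-p_{A+a}|^2$ over $\Omega$, first in $v$. The length of the $v$-interval is at least
$\min\{\varphi(A),\varphi(A+a)\}\cdot\min\{\varphi_\tau(B),\varphi_\tau(B+b)\}$. Integrating in $A$ and $B$ gives the bound.
\end{proof}

Since $S$ and $S'$ are independent and identically distributed given $T$, we also have
\begin{equation}\label{eq:var}
\int|\alpha(s)-\alpha(s')|^2\,dJ=2\,\E^1|\alpha(S)-\bar\alpha(T)|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\clog\alpha=\clog\pi+h^1$. So $h^1(S)$ is a function of $T$ if and only if $\alpha(S)=\bar\alpha(T)$, that is, if and only if $I(Q)=0$.

(b)$\Rightarrow$(c). If $h^1(S)$ is a function of $T$, then so is every $h^e(S)$. By Bayes' rule,
\[
\clog P^e(\cdot\mid S)=\clog P^e(Y=\cdot)+h^e(S).
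\]
Hence $P^e(\cdot\mid S)$ is a function of $T$ and equals $P^e(\cdot\mid T)$. By \eqref{eq:D}, it follows that $o^e=h^e(S)$. Theorem \ref{thm:osc}(a) then gives $g^e=f^*$ for every $e$. A member is therefore a best response exactly when $w^{av}=f^*$, and all three claims in (c) follow.

(c)$\Rightarrow$(a). The offset game depends only on $P^1,\dots,P^m$.

(a)$\Rightarrow$(b). Suppose (b) fails. By \eqref{eq:var}, $\alpha(s)\ne\alpha(s')$ on a set of positive $J$-measure. On this set $a$ is not a constant vector, because $\alpha(s)$ and $\alpha(s')$ both sum to one. Thus $G(a)>0$ there. Lemma \ref{lem} with $\tau=1$ gives two models that contradict (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The middle inequality holds because $g^1$ is computed from $P^1,\dots,P^m$.

\emph{Upper bound.} In every model in $\mathcal M(Q)$,
\[
g^1-f^*=h^1(S)-o^1=\clog\alpha(S)-\clog\bar\alpha(T).
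\]
The entries of $\bar\alpha$ are at least $\lambda$. By \eqref{eq:sm}, \eqref{eq:log} and $H^2\le\KL$,
\[
\err(g^1)\le\frac1\lambda\,\E^1\big|\sqrt\alpha-\sqrt{\bar\alpha}\big|^2\le\frac{I(Q)}\lambda .
\]

\emph{Lower bound.} The hypothesis gives $\pi_y\ge\lambda$, $K\le1/\lambda$ and $|a|_\infty\le\log(1/\lambda)$. If $|A|_\infty\le1$, all entries of $p_A$ and $p_{A+a}$ are therefore at least $\lambda'=\lambda^3e^{-2}$. Moreover,
\[
\clog p_{A+a}-\clog p_A=\clog\alpha(s)-\clog\alpha(s').
\]
By \eqref{eq:log} and \eqref{eq:sm}, it follows that $|p_A-p_{A+a}|\ge2\lambda'|\alpha(s)-\alpha(s')|$. On the cube $|A|_\infty\le1$, the other factors in the integrand of $G$ are bounded below in terms of $\lambda$ alone. Hence
\[
G(a)\ge c\,|\alpha(s)-\alpha(s')|^2
\]
for some $c>0$ that depends only on $\lambda$.

Bounding $\KL$ by the $\chi^2$ divergence gives $\KL(\alpha\,\|\,\bar\alpha)\le|\alpha-\bar\alpha|^2/\lambda$. With \eqref{eq:var}, this yields $\int G(a)\,dJ\ge2c\lambda I(Q)$. By monotone convergence, for large $\tau$ the two models of Lemma \ref{lem} satisfy $\E^1|p-p'|^2\ge c\lambda I(Q)$. A learner receives the same input in both. By \eqref{eq:two}, its expected error in one of them is at least $c\lambda I(Q)/8$.
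\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Here we take $\ell_{ey}=\log q^e(\cdot\mid y)$ with respect to counting or Lebesgue measure. After an invertible linear change of coordinates,
\[
T_{ey}=\ell_{ey}-\ell_{eK}-\ell_{1y}+\ell_{1K}\qquad(2\le e\le m,\ 1\le y<K).
\]
If $T$ is injective on a Borel set of full measure, its inverse there is Borel by the Lusin--Souslin theorem. Condition (b) of Theorem \ref{thm:main} then holds.

(a) For $s\ne s'$, exponentiating $T_{21}(s)=T_{21}(s')$ and clearing denominators gives a polynomial equation in the probabilities $q^e(\cdot\mid y)$. It does not hold identically, since we can vary the ratio $q^2(s\mid1)/q^2(s'\mid1)$ while fixing the other distributions. Its solutions form a null set, and there are finitely many pairs.

(b) This is the dimension count behind probabilistic embedding theorems \cite{takens}. Up to an additive constant, $T(s)=T_0(s)+\Theta s$, where $T_0$ is smooth and the $r\times d$ matrix $\Theta$ has rows $\theta_{ey}-\theta_{eK}-\theta_{1y}+\theta_{1K}$. The map $\theta\mapsto\Theta$ is linear and onto, so it suffices to treat almost every $\Theta$. Let
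\[
\mathcal B=\big\{(\Theta,s):\ \Theta(s'-s)=T_0(s)-T_0(s')\text{ for some }s'\ne s\big\}.
\]
This set is a projection of a $\sigma$-compact set, and so it is Borel. Fix $s$. If $s'_j\ne s_j$, the equation expresses column $j$ of $\Theta$ as a smooth function of $s'$ and the other columns. The section of $\mathcal B$ at $s$ is thus covered by $d$ smooth images of open subsets of $\R^{d+r(d-1)}$. Since $r>d$, we have $d+r(d-1)<rd$, and the section is null. By Fubini's theorem, for almost every $\Theta$ the set $\{s:(\Theta,s)\in\mathcal B\}$ is null. The map $T$ is injective on its complement.

(c) Let $u(s)=\ell_{11}(s)-\ell_{1K}(s)$ and fix a point $s_0$. The Jacobian of $(T,u)$ at $s_0$ is a fixed matrix plus the matrix obtained by appending the row $\theta_{11}-\theta_{1K}$ to $\Theta$. The latter is a surjective linear function of $\theta$. Since $r+1\le d$, the Jacobian has rank $r+1$ for almost every $\theta$. For such $\theta$, complete $(T,u)$ to a smooth coordinate system $(T,u,z)$ near $s_0$.

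Take $X=(A,B,S)$ and $C=(A,B)$ as in Lemma \ref{lem}, with $\tau=1$ and without $S'$ and $V$. Let $P_{ey}$ be the law of $X$ given $Y=y$ in environment $e$. Define
\[
F_y=A_y-A_K+\ell_{1y}(s)-\ell_{1K}(s),\qquad F'_e=B_e+\ell_{eK}(s)-\ell_{1K}(s).
\]
Then
\begin{equation}\label{eq:ratio}
\log\frac{dP_{ey}}{dP_{1K}}=F_y+F'_e+T_{ey}(s)+\text{constant},
\end{equation}
where $F_K$, $F'_1$, $T_{1y}$ and $T_{eK}$ are zero. Put $v=A_K$. For fixed $s$, the map $(A,B)\mapsto((F_y)_{y<K},(F'_e)_{e\ge2},v)$ is an affine bijection. Hence $(F,F',v,T,u,z)$ is a smooth coordinate system near $x_0=(0,0,s_0)$.

Let $\rho>0$ be the smooth density of $P_{1K}$ in these coordinates. Choose a smooth function $\psi$, compactly supported in the chart, with $\partial_v\psi(x_0)\ne0$. The vector field
\[
\xi=\rho^{-1}\big((\partial_v\psi)\,\partial_u-(\partial_u\psi)\,\partial_v\big)
\]
satisfies $\operatorname{div}(\rho\xi)=0$, so its flow $\Psi_t$ preserves $P_{1K}$. The flow fixes $F$, $F'$ and $T$. By \eqref{eq:ratio}, it therefore preserves every $P_{ey}$.

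Reading the features from $\Psi_t(X)$ gives a second model in $\mathcal M(Q)$ with the same training laws. For small $t>0$, the flow changes $u$ on a neighborhood of $x_0$. It fixes $F_1=A_1-A_K+u$, so it changes $A_1-A_K$ there. The two causal predictors thus differ on a set of positive probability. Finally, $\Psi_t$ is a smooth diffeomorphism that equals the identity outside a compact set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
We work in environment $1$ and treat the fitted functions as fixed. Let $U=D(X)+\sigma N$ and $\hat U=\hat D(X)+\sigma N$. Let $P$ and $\hat P$ be the laws of $(S,U,Y)$ and $(S,\hat U,Y)$. Given $(X,Y)$, the vectors $U$ and $\hat U$ are Gaussian with the same covariance. By data processing,
\[
\eta^2:=H(P,\hat P)^2\le\frac{\|\hat D-D\|^2}{2\sigma^2}\le\frac{2m\varepsilon^2}{\sigma^2}.
\]

For kernels $k,k'$ from $(s,u)$ to labels, define
\[
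d_P(k,k')=H(P_{SU}\otimes k,\,P_{SU}\otimes k')=\Big(\E_P\big|\sqrt k-\sqrt{k'}\big|^2\Big)^{1/2},
\]
and define $d_{\hat P}$ in the same way. Attaching a common kernel preserves Hellinger distance, and taking marginals does not increase it. The triangle inequality therefore gives $d_{\hat P}\le d_P+2\eta$.

Let $k(u)$ be the law of $Y$ given $U=u$, and let $\hat k(u)$ be its law given $\hat U=u$. We use three bounds.
\begin{itemize}
\item Since $U=T(S)+\sigma N$, the law of $Y$ given $(S,U)$ is $\alpha(S)$. Hence $d_P(\alpha,k)^2\le\E\,\KL(\alpha(S)\,\|\,k(U))=I_\sigma$, and $d_{\hat P}(\alpha,k)\le\sqrt{I_\sigma}+2\eta$.
\item We have $d_{\hat P}(k,\hat k)=H(\hat P_U\otimes k,\hat P_{UY})\le H(\hat P_U,P_U)+H(P_{UY},\hat P_{UY})\le2\eta$.
\item The excess cross-entropy of $\hat\alpha$ is $\E\,\KL(\hat k(\hat U)\,\|\,\hat\alpha(\hat U))$, so $d_{\hat P}(\hat k,\hat\alpha)\le\varepsilon$.
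\end{itemize}
Adding them gives
\[
d_{\hat P}(\alpha,\hat\alpha)\le\sqrt{I_\sigma}+\varepsilon+6\sqrt m\,\varepsilon/\sigma .
\]
Raising the entries of $\hat\alpha$ to at least $\lambda$ only brings them closer to those of $\alpha$. Since $f^*=f^1-\clog\alpha(S)+\clog\pi$, the first bound in the theorem follows from \eqref{eq:log} and Jensen's inequality.

For the remaining claims, note that $I_\sigma\le\E\,\KL(\alpha(S)\,\|\,k'(U))$ for every kernel $k'$. Take $k'=\sm\circ\,\zeta$ for a bounded continuous score function $\zeta$ on $\R^r$. By dominated convergence and \eqref{eq:sm},
\[
\limsup_{\sigma\to0}I_\sigma\le I(Q)+\E\,\KL\big(\bar\alpha(T)\,\|\,\sm\zeta(T)\big)\le I(Q)+\tfrac14\|\zeta(T)-\clog\bar\alpha(T)\|^2 .
\]
Bounded continuous functions are dense in $L^2$ of the law of $T$, so the last term can be made arbitrarily small. Data processing gives $I_\sigma\ge I(Q)$. This proves the limit.

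In the separated case, let $k'(u)=\alpha(s)$ for the value $s$ whose image $T(s)$ is nearest to $u$. By a Gaussian tail bound and a union bound, this value differs from $S$ with probability at most $n_Se^{-\Delta^2/(8\sigma^2)}=\varepsilon^2$. Each mistake costs at most $\log(1/\lambda)$. So $I_\sigma\le\varepsilon^2\log(1/\lambda)$, and substitution gives the last bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $Y$ be a uniform sign. Given $Y$, let $Z$ and $S$ be independent signs. The sign $Z$ equals $Y$ with probability $3/4$. The sign $S$ equals $Y$ with probability $3/4$ in environment $1$ and $3/4+\delta$ in environment $2$. Then $\lambda=1/4$ and $\Delta=\Theta(\delta)$.

Let $\beta=1/(20n\delta^2)$, so that $L\beta\le1$. Let $M$ be an independent index that takes each value $1,\dots,L$ with probability $\beta$ and is otherwise $0$. Put $C=(M,Z)$. For $\gamma\in\{0,1\}^L$ and $\gamma_0=0$, set
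\[
X=(M,Z,S)\ \text{ if }\gamma_M=0,\qquad X=(M,S,Z)\ \text{ if }\gamma_M=1 .
\]
Each $\gamma$ defines a model, and all these models have the same profile.

The pair $(X,Y)$ takes $8(L+1)$ values. On an alphabet of size $k$, the add-one estimator from $n'$ samples has expected $\KL$ error at most $(k-1)/(n'+1)$. Apply it to half of the data for each stage. Conditional label probabilities are at least $1/22$, and $P^1\le2P^2$. So flooring the estimated conditionals at $1/22$ and using \eqref{eq:log} gives $\E\|\hat f^e-f^e\|^2=O(L/n)$, and likewise for $\hat\pi$. Passing the second estimate through the channel $x\mapsto\hat D(x)+\sigma N$ gives, by data processing, a classifier $\hat\alpha$ with expected excess cross-entropy $O(L/n)$.

For the lower bound we use Assouad's argument. The law $P^1$ does not depend on $\gamma$. Flipping $\gamma_j$ changes $P^2$ by a $\KL$ divergence of
\[
\beta\,\delta\,\Big(\log\frac{3/4+\delta}{1/4-\delta}-\log3\Big)\le10\beta\delta^2 .
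\]
The two laws of the whole sample are therefore within total variation distance $1/2$. The event $\{M=j,\ Z\ne S\}$ has $P^1$-probability $3\beta/8$. On it, the two causal predictors are $(3/4,1/4)$ and $(1/4,3/4)$, in some order. By \eqref{eq:two}, the two errors of any predictor on this event sum to at least $3\beta/64$. For uniform $\gamma$, the expected error on the event is thus at least $3\beta/256$. Summing over $j$ gives $3L\beta/256=\Omega(L/(n\delta^2))$.
\end{proof}

\end{document}
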